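# The size of ideal formulations for the static joint chance-constrained lot-sizing problem with sampled demands

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many inequalities are needed to describe the convex hull of the static joint chance-constrained lot-sizing problem when its scenarios are sampled. There are $T$ periods, $m$ equally likely scenarios and a fixed risk tolerance. Demands are drawn independently from a fixed bounded integer distribution whose mean is an integer and whose support contains the mean and both of its neighbors. Let $N=\min\{T,\sqrt m\}$. We construct a shortest path formulation that, with high probability, describes the convex hull and has size $\exp(O(N\log^3(mT)))$. We then prove that, with high probability, every linear or semidefinite extended formulation of the convex hull has size $\exp(\Omega(N/\log^2N))$. When $m$ and $T$ are polynomially related, the two exponents agree up to logarithmic factors. Both bounds hold without capacities, and with a constant integer capacity of at least twice the largest demand.

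**Mathematics Subject Classification** 90C11 · 90C15 · 90C57 · 90B30

## 1 Introduction

In the static stochastic lot-sizing problem (SLS), setups and production quantities are fixed before any demand is seen. A joint chance constraint limits the probability that the plan ever runs short. For the deterministic uncapacitated problem, the $(\ell,S)$ inequalities give the convex hull [2], and so does a compact shortest path formulation [7]. A formulation with this property is called *ideal*.

The chance-constrained model goes back to [3]. Its formulations build on the mixing sets studied in [12, 14]. A single row with equally likely scenarios has a compact ideal formulation [12], and mixing inequalities suffice for several rows if the risk constraint is dropped [10]. Liu and Küçükyavuz [13] derive inequalities that use the lot-sizing structure.

The closest work to ours is that of Zhang, Gao and Luedtke [18]. They extend both deterministic descriptions to SLS, obtaining the CC-$(\ell,S)$ inequalities and the shortest path formulation NE-SLS. They also give a version, NE-CCSLS, for constant capacities. These relaxations are strong on their test instances, whose demands are sampled uniformly from $[1,19]$, but they are not ideal.

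How large would an ideal formulation of such instances have to be? The NP-hardness result for general chance constraints in [14] does not answer this, because its scenarios are chosen by the reduction. Sampled cumulative demands are independent random walks, and might be much easier. Average-case bounds on formulation size are known for stable set polytopes [4], but we know of none for chance-constrained lot-sizing.

We show that, under the sampling assumption of Sect. 2.2, the logarithm of the smallest size is $\min\{T,\sqrt m\}$ up to factors polylogarithmic in $mT$. The assumption covers the demand distribution and the capacity used in [18]. There are two consequences when $m$ and $T$ are polynomially related.

- With high probability, no strengthening of the formulations in [18] is both ideal and of polynomial size.
- Sampling nevertheless helps. Listing the possible sets of violated scenarios takes size $2^{\Theta(m)}$, and we show that this is unavoidable for some chosen scenario sets. For sampled scenarios, the exponent drops to about $\sqrt m$.

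Several of our tools are standard. The upper bound uses bracketing from empirical process theory [6] on a Whitney-type partition of the horizon, and the passage from dynamic programs to formulations [15]. The lower bound exhibits a face that projects onto a hard polytope, as in [1, 4, 8]. It takes that polytope from [16] and uses a theorem on minors of random graphs from [5]. Our contributions are the labels that keep the network small, and the encoding of logical constraints by setup decisions and sampled demand paths.

Sect. 2 gives the model and the main theorem. The ideal formulation is built in Sect. 3, and the lower bound is proved in Sect. 4. Sect. 5 discusses what remains open.

**Notation.** We write $[a,b]$ for the set of integers from $a$ to $b$. The extension complexity $\mathrm{xc}(Q)$ of a polyhedron $Q$ is the least number of inequalities in a linear system whose solution set maps affinely onto $Q$. The semidefinite extension complexity $\mathrm{sxc}(Q)\le \mathrm{xc}(Q)$ is defined in the same way, using the order of a linear matrix inequality. Equations are not counted, so neither quantity increases on passing to a face or a projection. The stable set polytope of a graph $H$ is $\mathrm{STAB}(H)$.

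## 2 Formulations

### 2.1 SLS formulation

Scenario $\omega\in[1,m]$ has probability $1/m$, demands $d_{\omega t}$, and cumulative demands $D_{\omega t}=\sum_{i\le t}d_{\omega i}$. Let $\varepsilon\in(0,1)$ be the risk tolerance and $k=\lfloor\varepsilon m\rfloor$. The variables are production $x$, inventory $s$, setups $y$ and scenario indicators $z$. We write $X_t=\sum_{i\le t}x_i$. As in [13, 18], the problem is to minimize $\alpha^\top x+\beta^\top y+\frac1m\sum_\omega h^\top s_\omega$ over the set $P$ defined by

$$X_t\ge D_{\omega t}(1-z_\omega),\qquad t\in[1,T],\ \omega\in[1,m], \tag{1}$$

$$\sum_{\omega=1}^m z_\omega\le k, \tag{2}$$

$$s_{\omega t}\ge X_t-D_{\omega t},\quad s_{\omega t}\ge0,\qquad t\in[1,T],\ \omega\in[1,m], \tag{3}$$

$$0\le x_t\le C_ty_t,\qquad t\in[1,T], \tag{4}$$

with $y$ and $z$ binary. In the uncapacitated case, $C_t=\max_\omega\sum_{i\ge t}d_{\omega i}$. In the constant-capacity case, $C_t=C$. We say that $\omega$ is *served* if $z_\omega=0$, and *short* in period $t$ if $D_{\omega t}>X_t$.

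### 2.2 Sampled instances

**Assumption 1** *(Sampled demands)* The demands $d_{\omega t}$ are independent draws from a fixed distribution on $[0,\bar d]$. Its mean $\mu$ is an integer, and each of $\mu-1,\mu,\mu+1$ has positive probability. The tolerance $\varepsilon$ is fixed. In the constant-capacity case, $C\ge2\bar d$ is a fixed integer.

The instances of [18] have $\bar d=19$, $\mu=10$ and, when capacitated, $C=40$. Throughout, let

$$N=\min\{T,\sqrt m\},\qquad \Lambda=\log(mT).$$

Implied constants depend only on the fixed data in Assumption 1. An event holds *with high probability* (w.h.p.) if its probability tends to one as $N\to\infty$.

**Theorem 1** *Under Assumption 1, w.h.p.*

$$\exp\big(\Omega(N/\log^2N)\big)\le \mathrm{sxc}(\operatorname{conv}P)\le\mathrm{xc}(\operatorname{conv}P)\le\exp\big(O(N\Lambda^3)\big).$$

The two bounds are Propositions 1 and 2 below. Both use the centered walks $S_{\omega t}=D_{\omega t}-\mu t$. We drop the index $\omega$ when discussing a single walk. The local limit theorem [17, Chap. VII] gives, for each fixed $\kappa$ and large $j$,

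$$\max_v\mathbb P(S_j=v)=O(j^{-1/2}),\qquad \min_{v\in\mathbb Z,\ |v|\le\kappa\sqrt j}\mathbb P(S_j=v)=\Omega(j^{-1/2}). \tag{5}$$

## 3 An ideal extended formulation for sampled demands

A subplan of NE-SLS records one scenario at each of its ends. To obtain an ideal formulation, we record enough to decide each $z_\omega$ exactly once along a path. Our labels consist of a coarse lower bound on future production and the set of scenarios that this bound leaves unresolved.

### 3.1 Sketches of production plans

Let $K=O(T^2)$ be a deterministic integer upper bound on $\sum_tC_t$. In this section, a *plan* is an integer vector $X\in[0,K]^T$, and we put $b_t=X_t-\mu t$. Let

$$n=\lceil\sqrt m\rceil,\qquad r(\ell)=2\bar d\sqrt{(\ell-1)\Lambda}.$$

By Hoeffding's inequality and a union bound, with probability at least $1-2mT^2(mT)^{-8}$,

$$\max_{i\in I}S_{\omega i}-\min_{i\in I}S_{\omega i}\le r(|I|)\quad\text{for all }\omega\text{ and all intervals }I\subseteq[1,T]. \tag{6}$$

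An interval $[a+1,a+\ell]$ is *dyadic* if $\ell$ is a power of two that divides $a$. For $0\le t\le t'\le T$, call it *admissible for $(t,t')$* if it lies in $[t+1,t']$ and either $\ell=1$ or $a\ge t+n\ell$. The maximal admissible intervals form a partition $\Pi(t,t')$ of $[t+1,t']$. We call them *cells*.

There are at most $2n+2$ cells of each length $\ell$. Indeed, the dyadic parent of a cell is not admissible. So either the parent contains $t'+1$, which happens for at most one cell, or $t\le a<t+(2n+1)\ell$. Hence $|\Pi(t,t')|=O(n\Lambda)$.

**Definition 1** The *sketch* of a plan on $(t,t')$ is the vector with entries $\sigma_I=\min_{i\in I}b_i$ for $I\in\Pi(t,t')$. Given a sketch, let

$$g_\omega(I)=\max_{i\in I}S_{\omega i}-\sigma_I.$$

Scenario $\omega$ is *clear* on $(t,t')$ if $g_\omega(I)\le0$ for every cell. It is *lost* if $g_\omega(I)>4r(|I|)$ for some cell. Otherwise it is *undecided*.

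A clear scenario is never short in $[t+1,t']$. If (6) holds, a lost scenario is short in a period where $b$ attains its minimum over the cell in question.

When counting or listing sketches, we allow all vectors with entries in $[-\mu T,K]$. There are $\exp(O(n\Lambda^2))$ of them for each $(t,t')$.

**Lemma 1** *Under Assumption 1, the following holds w.h.p. For every $t$, every sketch on $(0,t)$ and every sketch on $(t,T)$, only $O(\sqrt m\,\Lambda^3)$ scenarios are undecided for both sketches.*

**Proof** Fix a sketch on some $(t,t')$ and a scenario $\omega$. If $\omega$ is undecided, then for some cell length $\ell$,

$$0<\max_{I\in\Pi(t,t'),\ |I|=\ell}g_\omega(I)\le4r(\ell). \tag{7}$$

Here $\ell\ge2$, since $r(1)=0$. All cells of this length begin after period $t+n\ell$. The maximum in (7) therefore equals $S_{\omega,t+n\ell}-S_{\omega t}$ plus an integer determined by the demands outside $[t+1,t+n\ell]$. Given those demands, (5) bounds the probability of (7) by

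$$O\big(r(\ell)/\sqrt{n\ell}\big)=O\big(\sqrt{\Lambda/n}\big).$$

Summing over $\ell$, the scenario is undecided with probability $O(\Lambda^{3/2}/\sqrt n)$, even given its first $t$ demands.

Being undecided on $(0,t)$ depends only on the first $t$ demands. So, for a fixed pair of sketches, each scenario is undecided for both with probability $O(\Lambda^3/n)$. The number of such scenarios is binomial with mean $O(\sqrt m\,\Lambda^3)$.

A binomial variable exceeds $R$ with probability at most $2^{-R}$ once $R$ is at least six times its mean. Take $R$ to be a large constant multiple of $\sqrt m\,\Lambda^3$. A union bound over the $\exp(O(n\Lambda^2))$ choices of $t$ and the two sketches completes the proof. □

For a plan $X$, let $U_t(X)$ be the set of scenarios that are never short in $[1,t]$ and are undecided on $(t,T)$. For $i\in I\in\Pi(t,T)$, define the *floor* $f_t(i)=\mu i+\sigma_I$. Then $f_t(i)\le X_i$. A scenario is clear on $(t,T)$ exactly when $D_{\omega i}\le f_t(i)$ for all $i>t$. In particular, $U_T(X)=\emptyset$.

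**Lemma 2** *Suppose (6) holds. For every plan $X$ and every $t<T$, we have $f_{t+1}(i)\ge f_t(i)$ for $i>t+1$, and $U_{t+1}(X)\subseteq U_t(X)$.*

**Proof** An interval admissible for $(t+1,T)$ is admissible for $(t,T)$. Thus each cell of $\Pi(t+1,T)$ lies in a cell of $\Pi(t,T)$, which proves the first claim.

Let $\omega\in U_{t+1}(X)$. By the first claim, $\omega$ is not clear on $(t,T)$. Suppose it is lost on $(t,T)$ because of a cell $I$. The cell containing $t+1$ is a singleton, and $\omega$ is not short in that period. Hence $I\subseteq[t+2,T]$.

Let $I'\subseteq I$ be a cell of $\Pi(t+1,T)$ containing a minimizer of $b$ over $I$. If $I'=I$, then $\omega$ is lost on $(t+1,T)$. Otherwise $|I'|\le|I|/2$, and (6) gives

$$g_\omega(I')\ge g_\omega(I)-r(|I|)>3r(|I|)\ge4r(|I'|).$$

Again $\omega$ is lost on $(t+1,T)$. Both cases contradict $\omega\in U_{t+1}(X)$. □

### 3.2 The shortest path formulation

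**Proposition 1** *Under Assumption 1, w.h.p. $\operatorname{conv}P$ has a shortest path formulation of size $\exp(O(N\Lambda^3))$. On the same event, the problem can be solved for any nonnegative costs in $\exp(O(N\Lambda^3))$ arithmetic operations.*

**Proof** Assume (6) and the conclusion of Lemma 1.

*States.* For each $t\in[1,T]$, we list a set of states that contains the triple $(X_t,f_t,U_t(X))$ of every plan $X$. If $T\le\sqrt m$, we run through all $(K+1)^T$ plans.

If $T>\sqrt m$, we run through the value $X_t$ and the sketches on $(0,t)$ and $(t,T)$. Among the scenarios undecided on $(t,T)$, the set $U_t(X)$ contains all that are clear on $(0,t)$ and none that are lost on $(0,t)$. It remains to run through the subsets of the scenarios undecided for both sketches, whose number is bounded by Lemma 1.

In both cases, the length of the list and the work to produce it are $\exp(O(N\Lambda^3))$. Every state at time $T$ has an empty scenario set. At time $0$ we use the single state $(0,-\infty,[1,m])$.

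*Steps.* Step $t$ leads from a state $(V,f,U)$ at time $t-1$ to a state $(V',f',U')$ at time $t$. It chooses $y_t\in\{0,1\}$ and sets $X_t=V'$. It is allowed if

- (a) $0\le V'-V\le C_ty_t$;
- (b) $V'\ge f(t)$, and $f'(i)\ge f(i)$ for all $i>t$;
- (c) $U'\subseteq U$, and $D_{\omega t}\le V'$ for all $\omega\in U'$.

The step also chooses $z_\omega$ for each $\omega\in U\setminus U'$. The value $1$ is always available. The value $0$ is available only if $D_{\omega t}\le V'$ and $D_{\omega i}\le f'(i)$ for all $i>t$.

We subdivide the step so that these choices are made one at a time. Every node also carries a counter in $[0,k]$ for the number of ones chosen so far. Joining the nodes at time $T$ to a sink gives an acyclic network of size $\exp(O(N\Lambda^3))$.

*Every path is feasible.* A source-sink path chooses each $z_\omega$ exactly once. The counter enforces (2), and (a) gives (4). Suppose $z_\omega=0$ is chosen in step $t$. Condition (c) and the rule for this choice show that $\omega$ is not short in $[1,t]$. Let $f_t,f_{t+1},\dots$ be the floors along the path. For $i>t$, condition (b) gives

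$$D_{\omega i}\le f_t(i)\le f_{i-1}(i)\le X_i.$$

Hence (1) holds.

*Every feasible $(x,y,z)$ with integer $x$ comes from a path.* Use the states $(X_t,f_t,U_t(X))$. Conditions (a)–(c) follow from (4), the definitions and Lemma 2. A served scenario is never short, so it is never lost. It is therefore clear at the time it leaves the scenario set, and the choice $z_\omega=0$ is available.

*The convex hull.* The values of $x,y,z$ and $(X_t-D_{\omega t})^+$ are linear functions of the incidence vector of a path. Apply these functions to the unit flow polytope, and let each $s_{\omega t}$ be at least its corresponding value. This describes the convex hull of the points of $P$ with integer $x$.

Finally, take any point of $P$, and let $X_t^\theta=\lfloor X_t+\theta\rfloor$ with $\theta$ uniform on the real interval $[0,1)$. The data are integers, so $X^\theta$ satisfies (1) and (4) with the same $y$ and $z$. Moreover,

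$$\mathbb E X^\theta_t=X_t,\qquad \mathbb E(X_t^\theta-D_{\omega t})^+=(X_t-D_{\omega t})^+.$$

Thus the point lies in the hull just described. Optimizing over this hull is a shortest path computation. □

## 4 A lower bound for all ideal formulations

### 4.1 Encoding implications with setups

Fix integers $1\le q\le T/4$ and $B\ge0$. Divide the window $W=[2q+1,4q]$ into pairs of periods $\{t_i-1,t_i\}$, where $t_i=2q+2i$ for $i\in[1,q]$. Write

$$u_i=y_{t_i},\qquad \tau(i,a)=t_i-1+a\quad\text{for }a\in\{0,1\}.$$

**Definition 2** The *exceedance set* of scenario $\omega$ is $E_\omega=\{t\in W:S_{\omega t}>B\}$. An *anchor* for $t\in W$ is a scenario with $E_\omega=\emptyset$ and $S_{\omega t}=B$. For $i\ne j$, two scenarios *encode* the implication $u_i=a\Rightarrow u_j=b$ if their exceedance sets are

$$\{\tau(i,a),\tau(j,b)\}\quad\text{and}\quad\{\tau(i,1-a)\}.$$

**Lemma 3** *Suppose that every period of $W$ has an anchor, and that at most $k$ scenarios have a nonempty exceedance set. In the constant-capacity case, suppose also that $C\ge2\bar d$. Let $L\le m-k-2q$ implications be encoded by disjoint pairs of scenarios, and let $\mathcal U\subseteq\{0,1\}^q$ be their solution set. Then some face of $\operatorname{conv}P$ projects onto $\operatorname{conv}\mathcal U$.*

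**Proof** Select one anchor for each period of $W$. Leave $z_\omega$ free for the $2L$ encoding scenarios. Fix $z_\omega=1$ for exactly $k-L$ other scenarios, including all those with $E_\omega\ne\emptyset$ and none of the selected anchors. This is possible because at most $k-2L$ scenarios must be included, and at least $m-2L-2q\ge k-L$ are eligible. Fix the remaining indicators to zero.

These equations define a face on which at least $L$ of the free scenarios are served. On this face, the anchors give $X_t\ge\mu t+B$ for $t\in W$. Since $u_i=0$ forces $X_{t_i-1}=X_{t_i}$, the $(\ell,S)$-type inequalities

$$X_{t_i-1}+\mu u_i\ge\mu t_i+B,\qquad i\in[1,q], \tag{8}$$

are valid for the face. Let $F$ be the smaller face on which they are all tight.

Consider a point of $P\cap F$. If $u_i=1$, then $X_{t_i-1}=\mu(t_i-1)+B$. If $u_i=0$, then $X_{t_i}=\mu t_i+B$. Hence a served scenario satisfies

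$$E_\omega\subseteq\{\tau(i,u_i):i\in[1,q]\}. \tag{9}$$

In each encoding pair, exactly one scenario satisfies (9) if the implication holds, and neither does otherwise. At least $L$ free scenarios are served, so $u\in\mathcal U$.

Conversely, let $u\in\mathcal U$. Serve the scenarios fixed to zero and the $L$ free scenarios satisfying (9). Let $\delta_t$ be the largest $D_{\omega t}$ among the served scenarios, with $\delta_0=0$. Set up in every period except the periods $t_i$ with $u_i=0$. Put $X_t=\delta_t$, except that $X_{t_i-1}=\delta_{t_i}$ when $u_i=0$, and take $s$ minimal.

Constraints (1)–(3) hold. Each positive $x_t$ equals $\delta_{t'}-\delta_{t-1}$ for some $t'\in\{t,t+1\}$. This is at most the demand over $[t,t']$ of a scenario attaining $\delta_{t'}$, so (4) holds in both models. By (9) and the anchors, every inequality (8) is tight. The point therefore lies in $F$. □

### 4.2 Scenarios that occur in a sample

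Let $B=\lceil\kappa\sqrt q\rceil$. By Kolmogorov's maximal inequality, we can choose the constant $\kappa$ so that

$$\mathbb P(E_\omega\ne\emptyset)\le\varepsilon/2. \tag{10}$$

**Lemma 4** *Under Assumption 1, there is a constant $c>0$ such that, for all large $q$ and all distinct $t,t'\in W$,*

$$\mathbb P(\omega\text{ is an anchor for }t)\ge cq^{-3/2},\quad \mathbb P(E_\omega=\{t\})\ge cq^{-3/2},\quad \mathbb P(E_\omega=\{t,t'\})\ge cq^{-3}.$$

**Proof** We first derive two classical ballot-type bounds. A sequence of $j\ge1$ steps with sum zero has a cyclic shift with all partial sums nonpositive, obtained by starting after a maximum. So, with probability at least $\mathbb P(S_j=0)/j$, the walk stays nonpositive for $j$ steps and ends at zero. Adding a first step $-1$ and a last step $+1$, and using (5), gives

$$\mathbb P(S_1,\dots,S_{j-1}<0,\ S_j=0)=\Omega(j^{-3/2}). \tag{11}$$

This holds for all $j\ge1$, because the steps $-1,0,1$ have positive probability. The events in (11) are disjoint. Summing those with index greater than $j$ gives

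$$\mathbb P(S_1,\dots,S_j<0)=\Omega\big((j+1)^{-1/2}\big). \tag{12}$$

Next, let $B'\in\{B,B+1\}$ and $t\in W$. We claim that

$$\mathbb P\big(S_t=B',\ S_i<B'\text{ for }i\in[2q+1,t-1]\big)=\Omega(1/q). \tag{13}$$

Put $j=t-2q-1$, and consider the reversed walk $S'_i=S_{t-i}-S_t$ for $i\in[0,j]$. It is independent of $S_{2q+1}$, and the proof of (12) applies to it. So the event $A=\{S'_1,\dots,S'_j<0\}$ has probability $\Omega(q^{-1/2})$.

Stop $S'$ at the first $i\ge1$ with $S'_i\ge0$, or at time $j$ if there is none. The stopped value has mean zero and is at most $\bar d$. Hence $\mathbb E[|S'_j|\mathbf 1_A]\le\bar d$. By Markov's inequality, for a large constant $\kappa'$,

$$\mathbb P\big(A,\ |S'_j|\le\kappa'\sqrt q\big)\ge\mathbb P(A)-\frac{\bar d}{\kappa'\sqrt q}=\Omega(q^{-1/2}).$$

Given any such reversed walk, (5) shows that $S_{2q+1}=B'+S'_j$ has probability $\Omega(q^{-1/2})$. This proves (13).

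Now combine (13) with (12) for the rest of the window. With $B'=B$ this gives the first bound, and with $B'=B+1$ it gives the second. For the third, take $B'=B+1$ and $t<t'$, and insert the event (11) between these two periods. □

### 4.3 A stable set polytope in the sampled instance

We use two results from the literature.

- **(A)** [16, Main Theorem 4]. There is a constant $\Delta$ such that, for every large $\nu$, some graph $H$ with $\nu$ vertices and maximum degree at most $\Delta$ has $\mathrm{sxc}(\mathrm{STAB}(H))=\exp(\Omega(\nu))$.
- **(B)** [5, Corollary 1.3]. There is a constant $c_1>0$ such that, with probability tending to one, the random graph $G(q,2/q)$ contains as a minor every graph with at most $c_1q/\log q$ vertices and edges in total. The underlying theorem on expanders was found independently by Krivelevich and Nenadov; see [11].

**Proposition 2** *Under Assumption 1, w.h.p. $\mathrm{sxc}(\operatorname{conv}P)=\exp(\Omega(N/\log^2N))$.*

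**Proof** Let $q=\lfloor c_0N\rfloor$, where $c_0=\min\{1/4,\sqrt{c/3}\}$ and $c$ is the constant of Lemma 4. Then $4q\le T$ and $cm\ge3q^2$.

*Anchors and single exceedances.* By (10), w.h.p. at most $k$ scenarios have $E_\omega\ne\emptyset$. By Lemma 4, each $t\in W$ has, in expectation, at least $3\sqrt q$ anchors and at least $3\sqrt q$ scenarios with $E_\omega=\{t\}$. By Chernoff's bound, w.h.p. all these counts are at least $\sqrt q$.

*A random graph with random signs.* For $i<j$ and $b\in\{0,1\}$, say that $\omega$ has type $(i,j,b)$ if $E_\omega=\{\tau(i,0),\tau(j,b)\}$. Regard the sample as the start of an infinite independent sequence. Use only its first $M$ terms, where $M$ is an independent Poisson variable with mean $m/2$. W.h.p. $M\le m$.

The numbers of scenarios of the various types are now independent Poisson variables. Their means are at least $cm/(2q^3)\ge3/(2q)$. Thin them independently to the common mean $-\frac12\log(1-2/q)$, which is smaller than $3/(2q)$ for large $q$.

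Join $i$ and $j$ if a scenario of type $(i,j,0)$ or $(i,j,1)$ remains. Choose one such scenario uniformly, and let the sign $\chi_{ij}$ be its value of $b$. The resulting graph $G$ is distributed as $G(q,2/q)$. Given $G$, the signs are independent and uniform. W.h.p. all degrees are at most $\log q$.

The scenario chosen for the edge $ij$, of type $(i,j,b)$, can be used in either of two ways:

- With a scenario of exceedance set $\{\tau(i,1)\}$, it encodes $u_i=0\Rightarrow u_j=b$. This forbids $(u_i,u_j)=(0,1-b)$.
- With a scenario of exceedance set $\{\tau(j,1-b)\}$, it encodes $u_j=b\Rightarrow u_i=0$. This forbids $(u_i,u_j)=(1,b)$.

Write $\oplus$ for addition modulo two. On each edge we may thus forbid either one of the two patterns with $u_i\oplus u_j\ne\chi_{ij}$. Since $\log q\le\sqrt q$, we can do this on all edges at once with disjoint pairs of scenarios.

*Embedding the hard graph.* Take $H$ from (A), with $\nu$ a sufficiently small constant multiple of $q/\log^2q$. Let $p=\lceil2\log_2q\rceil$, and replace each edge of $H$ by $p$ internally disjoint paths of length two. By (B), w.h.p. the resulting graph is a minor of $G$.

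Merge the branch set of each middle vertex into that of one of its two neighbors, and take spanning trees. This gives disjoint trees $R_v\subseteq G$ for $v\in V(H)$, with at least $p$ edges between $R_v$ and $R_w$ whenever $vw\in E(H)$. Choose these trees, and a root in each, without looking at the signs.

For a vertex $i$ of a tree, let $\pi_i$ be the sum modulo two of the signs on its path to the root. Define

$$\tilde u_i=u_i\oplus\pi_i,\qquad \tilde\chi_{ij}=\chi_{ij}\oplus\pi_i\oplus\pi_j.$$

We may then forbid either pattern with $\tilde u_i\oplus\tilde u_j\ne\tilde\chi_{ij}$. On tree edges, $\tilde\chi_{ij}=0$. On edges between different trees, the values $\tilde\chi_{ij}$ are independent and uniform. So, except with probability at most $|E(H)|2^{-p}=o(1)$, each $vw\in E(H)$ has a connecting edge with $\tilde\chi_{ij}=1$.

For each $vw\in E(H)$, forbid $(\tilde u_i,\tilde u_j)=(1,1)$ on one such connecting edge. On each tree edge from a parent $i$ to a child $j$, forbid $(\tilde u_i,\tilde u_j)=(1,0)$. Let $\mathcal U$ be the set of vectors that avoid all forbidden patterns.

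At a root, $\tilde u_i=u_i$. If a root has value one, then $\tilde u$ equals one throughout its tree. Hence the roots with value one form a stable set of $H$. Conversely, every stable set arises in this way, by making $\tilde u$ constant on each tree. Thus $\operatorname{conv}\mathcal U$ projects onto $\mathrm{STAB}(H)$.

We have used $L\le q\log q$ implications, so $L\le m-k-2q$ for large $N$. By Lemma 3, a face of $\operatorname{conv}P$ projects onto $\mathrm{STAB}(H)$. The bound now follows from (A). □

This completes the proof of Theorem 1.

The lower bound does not depend on unusual objective functions. It already applies to formulations that are exact at one branch-and-bound node for costs with $\alpha=0$. Such costs satisfy the modified Wagner-Whitin condition $\alpha_t+(1-\varepsilon)h_t\ge\alpha_{t+1}$ of [18].

**Corollary 1** *Under Assumption 1, w.h.p. there is a fixing of some of the variables $z_\omega$ with the following property. Suppose a linear system, chosen independently of the costs, gives the optimal value of the problem under this fixing whenever $\alpha=0$ and $\beta,h\ge0$. Then it has $\exp(\Omega(N/\log^2N))$ inequalities.*

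**Proof** Use the fixing of Lemma 3 for the implications in Proposition 2. Let $\bar s_i=\frac1m\sum_\omega s_{\omega,t_i-1}$. Project the system, under this fixing, onto $(\bar s,u)$ and add the nonnegative orthant. This takes $2q$ more inequalities. By separation, the resulting polyhedron $Q$ equals the one obtained in the same way from $\operatorname{conv}P$.

Let $\Phi_i(X)=\frac1m\sum_\omega(X-D_{\omega,t_i-1})^+$. Because of the anchors, $\Phi_i$ is strictly increasing for $X\ge\mu(t_i-1)+B$. Therefore

$$\gamma_i=\Phi_i(\mu t_i+B)-\Phi_i(\mu(t_i-1)+B)>0.$$

By (8), the inequality $\bar s_i+\gamma_iu_i\ge\Phi_i(\mu t_i+B)$ is valid for $Q$. At a point of $P$ that respects the fixing, it is tight exactly when (8) is tight and the inventories of period $t_i-1$ are minimal. Both of its coefficients are positive. So the face of $Q$ on which all these inequalities are tight projects onto $\operatorname{conv}\mathcal U$, and hence onto $\mathrm{STAB}(H)$. □

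**Remark 1** The upper bound fails without sampling. Take $H$ from (A), and let $q=\nu$, $T=4q$ and $B=0$. Any prescribed exceedance set is realized by taking $S_{\omega t}=1$ for $t\in E_\omega$ and $S_{\omega t}=0$ otherwise, using only the demands $\mu-1,\mu,\mu+1$. Encode $u_i=1\Rightarrow u_j=0$ for each edge $ij$ of $H$, and add $O(\nu)$ scenarios of constant demand $\mu$ so that Lemma 3 applies. Then $m$ and $T$ are both $\Theta(\nu)$, and $\mathrm{xc}(\operatorname{conv}P)=\exp(\Omega(m))$.

**Remark 2** Result (A) is from a recent preprint. The earlier bounded-degree graphs of [9] have $\mathrm{xc}(\mathrm{STAB}(H))=\exp(\Omega(\nu/\log\nu))$. With them, the same proofs give $\exp(\Omega(N/\log^3N))$ for linear formulations.

## 5 Conclusions

Under Assumption 1, and for polynomially related $m$ and $T$, the smallest ideal formulation of a sampled instance has size exponential in $\min\{T,\sqrt m\}$, up to logarithmic factors in the exponent. The shortest path approach of [18] reaches this size once its labels are enriched, and no linear or semidefinite formulation does substantially better.

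The bounds are asymptotic, and we do not propose the network of Sect. 3 for computation. The lower bound concerns exact descriptions, so it is consistent with the small gaps reported in [18]. It also uses the scenario indicators, either as coordinates of $P$ or through branching. We have not determined whether the projection of $\operatorname{conv}P$ onto $(x,s,y)$, with no indicators fixed, is equally hard to describe. It also remains open how small a gap a polynomial-size formulation can achieve on sampled instances.
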